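\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\zb}{\bar z}
\newcommand{\zs}{z_\star}
\newcommand{\xh}{\hat x}
\newcommand{\RG}{\textsc{ReGuidance}}
\newcommand{\MRG}{\textsc{ModifiedReGuidance}}

\title{\RG{} on General Gaussian Mixtures:\\ Sharp Reward Rates and Contraction to the Measured Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\RG{} (Karan, Shah and Chen, 2025) refines a candidate solution of an inverse problem by inverting it to a latent and rerunning diffusion posterior sampling (DPS) from there. Its guarantees cover two examples: reward for inpainting a hypercube mixture, and realism, after a modification of the denoiser Jacobian, for two Gaussians and one measurement.

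We extend both guarantees to general Gaussian location mixtures and general linear measurements. At guidance strength $1/\sigma^2$ the measurement error is always $O(\sigma^2)$, and this rate is sharp. Under the null-space condition of convex recovery, the modified algorithm sends a candidate near \emph{any} mode to a point near the \emph{correct} mode. For separated modes we identify the output, to leading order, as the correct mode plus the unmeasured part of the latent. This yields contraction by a factor independent of the dimension and the number of modes, up to an additive term which we show to be necessary.

We also settle the role of the modification in the two-Gaussian model. Without it, the algorithm contracts when the time horizon $T$ is short enough, but overshoots by $\Theta(\min\{e^T,1/\sigma\})$ when the horizon and the guidance strength are both large.
\end{abstract}

\tableofcontents

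\section{Introduction}

A pretrained diffusion model can serve as a prior for recovering a signal from a measurement $y$. A good reconstruction $x$ should have high \emph{reward}, meaning that $Ax\approx y$, and high \emph{realism}, meaning that it is likely under the data distribution $q$. Sampling the posterior is intractable in the worst case \cite{GJP24}, so practitioners use heuristics such as DPS \cite{CKM23}, whose outputs are hard to predict.

Karan, Shah and Chen \cite{KSC25} found that DPS improves markedly when it starts from the latent of an existing reconstruction. They named the procedure \RG{} and supported it with two positive theorems. For inpainting under the mixture with means $\{\pm R\}^d$, it approximately projects its input onto $\{Ax=y\}$. For the mixture with means $\pm Re_1$ and one measurement, a variant moves a consistent input toward the measured mode. They asked for such guarantees on richer data distributions.

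\paragraph{Beyond two dimensions.} The first of their proofs splits into scalar equations, and the second follows a trajectory in a plane. Neither reduction survives when many modes in arbitrary position compete for the trajectory. We replace them with two inequalities that hold in every dimension: a Lyapunov bound for the reward, and an entropy bound for the realism.

\subsection{Our contributions}

\noindent\textbf{1. Reward for every mixture and measurement:} For any compactly supported mixing measure, any $A$ and any input, \RG{} has measurement error $O(\sigma^2)$, uniformly over horizons $T\ge1$. The rate is optimal. The projection theorem of \cite{KSC25} follows as a special case, with an explicit rate and no $e^{-T}$ term (Section~\ref{sec:reward}).

\medskip\noindent\textbf{2. Realism for general mixtures:} Our main result, Theorem~\ref{thm:main}, concerns the same variant as the realism theorem of \cite{KSC25}. It allows any number of modes with any weights, any number of noisy measurements, and inputs that are inconsistent or near the wrong mode. It gives a global error bound with no separation assumption. Under separation it gives a formula for the output and a contraction bound. The null-space condition it assumes is necessary for the formula. We find the exact contraction factor in both models of \cite{KSC25}, and show that their contraction bound needs an additive correction (Section~\ref{sec:realism}).

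\medskip\noindent\textbf{3. Realism without the modification:} In the two-Gaussian model we prove contraction for \RG{} itself, from every consistent input on the inner side of the mode, provided that the horizon is short enough and the guidance strong. For long horizons the output diverges, so the term removed in \cite{KSC25} changes the behavior qualitatively (Section~\ref{sec:unmodified}).

\subsection{Related work}

\paragraph{Theory for DPS and reward guidance.} The closest work is \cite{KSC25}, from which we take the algorithm, its variant, and the separate treatment of reward and realism. More recently, \cite{PPM26} gave a Feynman--Kac formula for the bias of the DPS SDE and studied the instability of its discretization. The divergence we find occurs already in continuous time. In \cite{DB26}, plug-in guidance is shown to overshoot within a Gaussian mode and to fail at selecting modes. Strong classifier and classifier-free guidance on mixtures is studied in \cite{WCL24,CGC24}. To our knowledge, none of the work after \cite{KSC25} bounds the output of the DPS ODE in terms of the candidate whose latent initializes it.

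\paragraph{Other solvers with guarantees.} The samplers of \cite{XC24,JLC26} converge asymptotically to the posterior, and \cite{LT25} proves recovery guarantees for an iteration that uses denoisers as approximate projections, including on low-rank Gaussian mixtures. These are different algorithms from the one studied here. Guidance that avoids the denoiser Jacobian is also used in practice \cite{WYZ23,HML24}.

\paragraph{Convex recovery and inversion.} Our hypothesis on $A$ is the null-space condition of convex recovery \cite{CRPW12}, and our global bound is modeled on instance optimality in compressed sensing \cite{CDD09}. Our latent estimates start from the change-of-variables formula along the probability flow \cite{SSK21}. Related non-expansiveness bounds for the inverse flow of a Gaussian mixture appear in \cite{PYPJ26}.

\section{The \RG{} algorithm}

\subsection{Technical preliminaries}

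\subsubsection{Diffusion models for Gaussian mixtures}

Let $q=p*\mathcal N(0,\Id)$, where $p$ is a probability measure on $\{z\in\R^d:\norm z\le D\}$. Let $q_t$ be the law at time $t$ of the Ornstein--Uhlenbeck process started at $q$. We index noise levels by $s=e^{-t}\in[0,1]$. Define
\[
Z_s(x)\triangleq\int e^{s\ip xz-s^2\norm z^2/2}\,p(\mathrm dz),\qquad
\pi_{s,x}(\mathrm dz)\triangleq\frac{e^{s\ip xz-s^2\norm z^2/2}}{Z_s(x)}\,p(\mathrm dz),
\]
and let $\zb_s(x)$ and $C_s(x)$ be the mean and covariance of $\pi_{s,x}$. Then $\norm{\zb_s}\le D$, $0\preceq C_s\preceq D^2\Id$ and $\nabla\zb_s=sC_s$. Since $q_t$ is $Z_s$ times the standard Gaussian density, $x+\nabla\ln q_t(x)=s\zb_s(x)$. By Tweedie's formula, the denoiser and its Jacobian are
\begin{equation}\label{eq:mu}
\mu_s(x)=sx+(1-s^2)\zb_s(x),\qquad \nabla\mu_s=sM_s,\qquad M_s\triangleq\Id+(1-s^2)C_s\succeq\Id .
\end{equation}
Expanding $\mathrm{KL}(\pi_{s,x}\|p)\ge0$ and applying Jensen's inequality gives the following form of Gibbs' inequality:
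\begin{equation}\label{eq:gibbs}
s\ip{x}{\zb_s(x)}\ \ge\ \tfrac{s^2}{2}\norm{\zb_s(x)}^2+\ln Z_s(x).
\end{equation}

\subsubsection{Linear measurements}

Let $A\in\R^{m\times d}$ and $y\in\R^m$. The algorithm sees only $A^\top A$ and $A^\top y$, so we assume that $A$ has full row rank. Write $A^+$ for its pseudoinverse and $\alpha=1/\norm{A^+}$ for its least singular value. Let $P=A^+A$ and $Q=\Id-P$ be the projections onto the measured and unmeasured directions. The projection onto $\{x:Ax=y\}$ is $\Pi x=Qx+A^+y$.

\subsection{The algorithm and its variant}

Fix a horizon $T>0$ and a guidance strength $\rho=1/\sigma^2$ with $\sigma\le1$. Put
\[
s_0\triangleq e^{-T},\qquad \epsilon\triangleq\sigma+e^{-T}.
\]
Primes on trajectories denote derivatives in $s$. In this clock, the algorithm of \cite{KSC25} acts on an input $x$ as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Invert.} Solve $\xi_s'=\zb_s(\xi_s)$ backward from $\xi_1=x$.
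\item \textbf{Guide.} Starting from $X_{s_0}=\xi_{s_0}$, solve
\begin{equation}\label{eq:ode}
X_s'=\zb_s(X_s)-\rho J_sA^\top E_s,\qquad E_s\triangleq A\mu_s(X_s)-y,
\end{equation}
and return $\xh=X_1$.
\end{enumerate}
\RG{} uses $J_s=M_s(X_s)$, which makes \eqref{eq:ode} the DPS ODE. \MRG{} drops the covariance from the Jacobian and uses $J_s=\Id$.\footnote{For two Gaussians this deletes the $\mathrm{sech}^2$ term. The resulting equation for $sX_s$ is exactly the reparametrized ODE analyzed in \cite[Section 4.2.1]{KSC25}. Their preceding display omits some factors $e^{-(T-t)}$.} All these vector fields are smooth with at most linear growth on $[0,1]\times\R^d$, so the solutions exist and are unique. We call $\xi(x)\triangleq\xi_0$ the \emph{latent} of $x$. As in \cite{KSC25}, scores and ODE solutions are exact.

\paragraph{Conventions.} The letter $B$ denotes a quantity bounded by an absolute polynomial in $D$, $\norm x$, $\norm y$, $\norm A$, $\norm{A^+}$, and also in $1/\gamma$ when the constant $\gamma$ of \eqref{eq:nsc} is in force. It may change from line to line. It never depends on $\sigma$ or $T$, and has no further dependence on the dimension or the number of modes.

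We may move the origin to any point $z'$ in the support of $p$. Indeed, replacing $(z,\xi_s,X_s,y)$ by $(z-z',\xi_s-sz',X_s-sz',y-Az')$ preserves both ODEs, the residual $E_s$ and the latent.

\section{Theoretical guarantees}

\subsection{Boosting reward}\label{sec:reward}

\paragraph{Setup.} Here $p$, $A$, $y$ and $x$ are arbitrary. In particular, no mode needs to be consistent with $y$.

\begin{theorem}[Informal, see Theorem~\ref{thm:reward}]
For all $T\ge1$, both algorithms satisfy $\norm{A\xh-y}=O(\sigma^2)$, and this rate is optimal. If the measured and unmeasured parts of the data are independent, then $\norm{\xh-\Pi x}=O(\sigma^2)$.
\end{theorem}

The independence holds for inpainting on $\{\pm R\}^d$, which is the setting of \cite[Theorem 1]{KSC25}.

The obstacle in general is that guidance can drive $X_s$ far into $\ker A$, and a large $X_s$ feeds back into the residual. The two effects cancel in the derivative of $\norm{X_s}^2+\rho\norm{E_s}^2$, which gives $\norm{X_s}=O(1/\sigma)$. Near $s=1$ the feedback carries a factor $1-s^2$, and this is enough to reach the rate $\sigma^2$. The proof is in Appendix~\ref{app:reward}.

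\subsection{Boosting realism}\label{sec:realism}

\paragraph{Setup.} Let $p=\sum_k w_k\delta_{z_k}$ have finitely many atoms, and at least two. Following \cite{KSC25}, we call the means $z_k$ modes. Let $\mathcal K$ be their convex hull, and put
\[
\Delta\triangleq\min_{j\ne k}\norm{z_j-z_k},\qquad L\triangleq\max\bigl\{1,\ \max_k\ln(1/w_k)\bigr\}.
\]
Let $\zs$ be the measured mode. We allow arbitrary noise $\eta\triangleq A^+(y-A\zs)$, so that $\Pi\zs=\zs+\eta$. We assume that for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:nsc}
\norm{P(z-\zs)}\ge\gamma\norm{z-\zs}\qquad\text{for all }z\in\mathcal K. \tag{NSC}
\end{equation}
The cone generated by $\mathcal K-\zs$ is closed. Hence such a $\gamma$ exists exactly when $\zs$ is the only point of $\mathcal K$ with measurement $A\zs$. For the modes $\pm Re_1$ and $A=v^\top$ with $\norm v=1$, we have $\gamma=|\ip v{e_1}|$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
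Let $y=A\zs$ and let $\epsilon$ be small. Suppose that the input is at distance $\delta$ from some mode. Then \MRG{} ends within $O((\delta+\sqrt L)/\gamma^2)$ of $\zs$. If the modes are well separated, then $\xh\approx\zs+Q\xi(x)$. If in addition the input leans toward a second mode, then $\norm{\xh-\zs}\le C\delta+O(\sqrt L)$ with $C<1$.
\end{theorem}

Distance controls likelihood, because
$\ln q(\xh)-\ln q(x)\ge\frac12\bigl(\min_j\norm{x-z_j}^2-\norm{\xh-\zs}^2\bigr)-L$.

\subsubsection{Proof preliminaries}

The precise statement is as follows.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:nsc}. Let $\xh$ be the output of \MRG{} on any $x\in\R^d$, and put $r\triangleq\norm{Q\xi(x)}+\norm\eta+\sqrt L$. Then
\begin{equation}\label{eq:r}
r\le\min_j\norm{x-z_j}+\norm\eta+3\sqrt L,
\end{equation}
and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Global recovery:} $\norm{\xh-\Pi\zs}\le 9r/\gamma^2+B\epsilon$.
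\item \textbf{Formula for the output:} If $r\le\gamma^2\Delta/512$, then
\[
\norm{\xh-\Pi\zs-Q\xi(x)}\le17\,r\sqrt{\frac{r}{\gamma^2\Delta}}+B\epsilon .
\]
\item \textbf{Contraction toward the measured mode:} Let $z_j\ne z_k$ be any two modes and let $\delta=\norm{x-z_j}$. Suppose that, for some $a\in(0,1]$ and $\kappa\ge1$,
\begin{equation}\label{eq:lean}
\ip{x-z_j}{z_k-z_j}\ge a\delta\norm{z_k-z_j},\qquad\norm{z_k-z_j}\le\kappa\Delta .
\end{equation}
Put $N=3\ln(8\kappa/a)$ and $\theta=a^2/(4N)$. If $\delta+\norm\eta+3\sqrt L\le\theta^2\gamma^2\Delta/300$, then
\[
\norm{\xh-\Pi\zs}\le(1-\theta)\,\delta+\theta\norm\eta+2\sqrt{NL}+B\epsilon .
\]
\end{enumerate}
\end{theorem}

In the model of \cite[Theorem 4]{KSC25} we have $z_j=\zs=Re_1$, $\eta=0$ and $\kappa=L=1$. Their hypothesis $\ip x{e_1}<R$ is then \eqref{eq:lean} for some $a>0$.

We use three auxiliary lemmas, proved in Appendices~\ref{app:reward} and~\ref{app:realism}. The first says that the denoised iterate satisfies the measurement almost from the start.

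\begin{lemma}[Residual]\label{lem:residual}
For any $p$, \MRG{} satisfies $\norm{X_s}\le B/s$ and $\norm{E_s}\le B\min\{1,\epsilon^2/s^2\}$ on $[s_0,1]$. In particular, $\norm{E_1}+\int_{s_0}^1\norm{E_s}\dd s\le B\epsilon$.
\end{lemma}

\begin{lemma}[Commitment to a mode]\label{lem:tail}
Suppose that $0$ is a mode and $s_1\Delta\ge2\sqrt L$. If a path satisfies $\norm{Y_s}\le s\Delta/4$ on an interval $I\subseteq[s_1,1]$, then $\int_I\norm{\zb_s(Y_s)}\dd s\le 2/(s_1\Delta)$.
\end{lemma}

\begin{lemma}[Size of the latent]\label{lem:latent}
Let $z_j$ be a mode and $\delta=\norm{x-z_j}$. Then $\norm{\xi(x)}^2\le\delta^2+2L$. If \eqref{eq:lean} holds and $\delta\le\Delta/8$, then, with $N=3\ln(8\kappa/a)$,
\[
\norm{\xi(x)}^2\le(1-a^2/N)\,\delta^2+3NL .
\]
\end{lemma}

\subsubsection{Proof overview}

Move the origin to $\zs$ and define
\[
W_s\triangleq QX_s,\qquad f_s\triangleq P\mu_s(X_s)=\eta+A^+E_s .
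\]
We abbreviate $\zb=\zb_s(X_s)$. The guidance term has no component in $\ker A$, so
\begin{equation}\label{eq:W}
W_s'=Q\zb,\qquad\norm{W_{s_0}-Q\xi(x)}\le B\epsilon,\qquad\xh-\Pi\zs=W_1+A^+E_1 .
\end{equation}
It therefore suffices to bound $\int\norm{\zb}\dd s$. For part (b) we do so in two stages.
\begin{itemize}[leftmargin=*]
\item \textbf{Stage 1}: For small $s$, many modes carry weight under $\pi_{s,X_s}$. The measurement nevertheless forces their average $\zb$ to be near $\zs$, however far apart they are.
\item \textbf{Stage 2}: For larger $s$, the trajectory is committed to $\zs$, and Lemma~\ref{lem:tail} makes the remaining drift negligible.
\end{itemize}
The key lemma quantifies the first stage. It involves neither the diameter nor the separation of the modes.

\begin{lemma}[Drift under guidance]\label{lem:drift}
Assume \eqref{eq:nsc} with $\zs=0$, and let $\gamma_s=\max\{s,\gamma\}$. For all $s\in[s_0,1]$,
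\[
\max\bigl\{\gamma_s\norm{\zb},\ \norm{P\zb}\bigr\}\le\frac{2s}{\gamma_s}\norm{W_s}+2\norm{f_s}+\sqrt{2L}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $sPX_s=f_s-(1-s^2)P\zb$. Hence
\begin{equation}\label{eq:split}
s\ip{X_s}{\zb}=s\ip{W_s}{\zb}+\ip{f_s}{P\zb}-(1-s^2)\norm{P\zb}^2 .
\end{equation}
The atom at the origin gives $\ln Z_s\ge-L$. Combining \eqref{eq:split} with \eqref{eq:gibbs} yields
\[
S^2\triangleq(1-s^2)\norm{P\zb}^2+\tfrac{s^2}2\norm{\zb}^2\le s\norm{W_s}\norm{\zb}+\norm{f_s}\norm{P\zb}+L .
\]
From the definition of $S\ge0$, both $\norm{P\zb}$ and $s\norm{\zb}$ are at most $\sqrt2S$. Since $\zb\in\mathcal K$, \eqref{eq:nsc} then gives $\gamma_s\norm{\zb}\le\sqrt2S$. Thus $S^2\le bS+L$ with $b=\sqrt2\,(s\norm{W_s}/\gamma_s+\norm{f_s})$. It follows that $S\le b+\sqrt L$, and multiplying by $\sqrt2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
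The bound \eqref{eq:r} follows from the first part of Lemma~\ref{lem:latent}.

\emph{Part (a).} By \eqref{eq:W} and Lemma~\ref{lem:drift}, almost everywhere
\[
\norm{W_s}'\le\frac{2s}{\gamma_s^2}\norm{W_s}+\frac{2\norm\eta+\sqrt{2L}+2\norm{A^+E_s}}{\gamma_s}.
\]
We have $\exp\bigl(\int_u^1 2s\gamma_s^{-2}\dd s\bigr)\le e/\gamma_u^2$ and $\int_0^1\gamma_u^{-3}\dd u\le3/(2\gamma^2)$. Gr\"onwall's inequality and Lemma~\ref{lem:residual} give
\[
\norm{W_1}\le\frac e{\gamma^2}\Bigl(\norm{Q\xi(x)}+3\norm\eta+\tfrac32\sqrt{2L}\Bigr)+B\epsilon\le\frac{9r}{\gamma^2}+B\epsilon .
\]
The last identity in \eqref{eq:W} completes this part.

\emph{Part (b).} The left side of the claim is at most $B$ by Lemma~\ref{lem:residual}. We may therefore assume $\epsilon\le1/B_0$ for any fixed polynomial $B_0$. Put
\[
s_1=\sqrt{32r/\Delta},\qquad\omega=s_1/\gamma\le1/4 .
\]
Since $r\ge1$ and $\Delta\le B$, Lemma~\ref{lem:residual} lets us assume that $\norm{A^+E_s}\le1$ for $s\ge s_1$.

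Let $[s_0,s^*]\subseteq[s_0,1]$ be the maximal interval on which $\norm{W_s-Q\xi(x)}\le r$. On it, $\norm{W_s}\le2r$. By Lemmas~\ref{lem:residual} and~\ref{lem:drift}, its part below $s_1$ contributes to $\int\norm{\zb}\dd s$ at most
\[
\int_0^{s_1}\Bigl(\frac{4rs}{\gamma^2}+\frac{2r}\gamma\Bigr)\dd s+B\epsilon=2r\omega^2+2r\omega+B\epsilon .
\]
On its part above $s_1$ we have $\norm{W_s}+\norm{f_s}\le\norm{Q\xi(x)}+r+\norm\eta+1\le2r$. Lemma~\ref{lem:drift} then gives
\[
s\norm{X_s}\le\norm{W_s}+\norm{f_s}+\norm{P\zb}\le3\norm{W_s}+3\norm{f_s}+\sqrt{2L}\le8r\le s^2\Delta/4 .
\]
Also $s_1\Delta=32r/s_1\ge2\sqrt L$. By Lemma~\ref{lem:tail}, this part contributes at most $s_1/(16r)\le r\omega/16$. Altogether,
\[
\norm{W_{s^*}-Q\xi(x)}\le3r\omega+B\epsilon .
\]
The right side is less than $r$ once $B\epsilon<1/4$, so $s^*=1$. The claim follows from \eqref{eq:W} and $3\sqrt{32}<17$.

\emph{Part (c).} We have $N\ge6$ and $\theta\le1/24$. The hypothesis and \eqref{eq:r} imply that $\delta\le\Delta/8$ and that part (b) applies with error at most $\theta r+B\epsilon$. By Lemma~\ref{lem:latent}, $\norm{Q\xi(x)}\le(1-2\theta)\delta+\sqrt{3NL}$. Therefore
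\[
\norm{\xh-\Pi\zs}\le(1-2\theta)\delta+\sqrt{3NL}+\theta\bigl(\delta+\norm\eta+3\sqrt L\bigr)+B\epsilon .
\]
It remains to note that $\sqrt{3N}+3\theta\le2\sqrt N$.
\end{proof}

\subsubsection{Sharpness}

The formula in part (b) is false whenever \eqref{eq:nsc} fails. To see this, dilate all modes by a large factor $R$ and consider latents of norm $\sqrt R$. Under \eqref{eq:nsc}, the formula then has error $O(R^{1/4})$ for small $\epsilon$.

\begin{proposition}\label{prop:necessary}
Suppose that $Az^\circ=A\zs$ for some $z^\circ\in\mathcal K\setminus\{\zs\}$. Dilate the modes by $R$ and let $y=RA\zs$. There is $c>0$ such that, for all large $R$, some input with $\norm{\xi(x)}=\sqrt R$ makes the output of \MRG{} satisfy $\norm{\xh-R\zs}\ge(1+c)\sqrt R$ for all sufficiently small $\epsilon$.
\end{proposition}

For product mixtures the latent is explicit, and we obtain exact contraction factors. The cases $k=1$ and $k=d$ below are the two data distributions of \cite{KSC25}.

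\begin{corollary}\label{cor:box}
Let $p$ be uniform on $\{\pm R\}^k\times\{0\}^{d-k}$, let $\zs=R(e_1+\dots+e_k)$ and $y=A\zs$, and let $\gamma>0$ be the best constant in \eqref{eq:nsc}. Write $x=\zs+h$, and obtain $h^+$ from $h$ by zeroing the negative entries among the first $k$. If $\norm h+2\sqrt k\le\gamma^2R/256$, then \MRG{} satisfies
\[
\norm{\xh-\zs-Qh^+}\le\sqrt k+\frac{13\,(\norm h+2\sqrt k)^{3/2}}{\gamma\sqrt R}+B\epsilon .
\]
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $k=m=1$, $d=2$, $h\in\ker A$ and $\ip h{e_1}<0$, then $\norm{Qh^+}=\gamma^2\norm h$.
\item If $k=d>m$, then $\norm{Qh^+}\le(1-\gamma^2)\norm h$ for every $h\in\ker A$, with equality for some $h\ne0$.
\item If $k=d$, then every input $x\in[-R,R]^d$, with no restriction on $h$ or $R$, has $\norm{\xh-\zs}\le16\sqrt d/\gamma^2+B\epsilon$.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix~\ref{app:realism}.

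\paragraph{The additive term is necessary.} The proof of Corollary~\ref{cor:box} shows that $\xi(\zs)=\psi_R\,(e_1+\dots+e_k)$, where $\psi_R\to0.674\ldots$ as $R\to\infty$. So the mode is in general not a fixed point.

Take $k=1$, $d=2$ and $A=v^\top$ for a unit vector $v=(v_1,v_2)$ with positive entries, and fix a large $R$. By Theorem~\ref{thm:main}(b), every input close enough to $\zs$ has $\norm{\xh-\zs}\ge0.6\,v_2$ for small $\epsilon$. These inputs have bounded latents, and the consistent ones with $\ip x{e_1}<R$ meet all the hypotheses of \cite[Theorem 4]{KSC25}. The purely multiplicative bound stated there therefore cannot hold arbitrarily close to the mode. (The last display of its proof drops a term coming from the first coordinate of the latent.) Corollary~\ref{cor:box}(i) confirms that their factor $v_1^2$ is correct in the range $1\ll\norm h\ll R$.

The order $\sqrt L$ is also necessary. Take $k=d$ even, and measure each consecutive pair of coordinates along $(1,2)$. Then \eqref{eq:nsc} holds, $L=d\ln2$, and $\norm{Q\xi(\zs)}=\psi_R\sqrt{d/10}$.

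\subsection{Boosting realism without the modification}\label{sec:unmodified}

\paragraph{Setup.} Let $p$ be uniform on $\{\pm Re_1\}$, with $\zs=Re_1$. Let $A=v^\top$ and $y=\ip v{\zs}$, where $v$ is a unit vector neither parallel nor orthogonal to $e_1$. Directions orthogonal to $e_1$ and $v$ never move. We may thus take $d=2$ and $v=(v_1,v_2)$ with $v_1,v_2>0$. Put $\nu=(v_2,-v_1)$. A consistent input has the form $x=\zs-\delta\nu$, and $\delta>0$ means that $\ip x{e_1}<R$.

\begin{theorem}\label{thm:two}
Fix $R>0$, $v$ and a consistent input $x=\zs-\delta\nu$. Let $\xh$ be the output of \RG.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Long horizons overshoot:} There are $c,C>0$, depending only on $R,v,x$, such that $c/\epsilon\le\norm{\xh-\zs}\le C/\epsilon$ whenever $\epsilon\le c$.
\item \textbf{Short horizons contract:} For each $T$ we have $\lim_{\sigma\to0}\xh=x+\lambda(T)\nu$, where $\lambda$ is a continuous increasing bijection of $(0,\infty)$. Hence, if $\delta>0$, the limit is strictly closer to $\zs$ than $x$ exactly when $T<\lambda^{-1}(2\delta)$, and it equals $\zs$ when $T=\lambda^{-1}(\delta)$.
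\end{enumerate}
\end{theorem}

Part (a) covers the regime $\sigma\ll1$, $T\gg\ln(R/\sigma)$ of \cite[Theorem 4]{KSC25}, and shows that Theorem~\ref{thm:main} cannot hold for the unmodified algorithm. The proof, in Appendix~\ref{app:two}, uses a curved coordinate in which the guidance term vanishes identically.

\section{Outlook}

We have shown that the reward guarantee for \RG{} needs no structure beyond Gaussian smoothing of a bounded distribution, and that realism for its variant is governed by a null-space condition and the latent of the input.

Three questions remain open. Our realism theorem for the unmodified algorithm covers only two modes, and the horizons at which it contracts depend on the input. Theorem~\ref{thm:main} does not describe the output when several modes are consistent with the measurement. Finally, we have not treated score error or discretization, and the latter is known to matter at large guidance strength \cite{PPM26}.

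\appendix

\paragraph{Roadmap for appendix.}
\begin{itemize}[leftmargin=*]
\item Appendix~\ref{app:reward}: the residual equation, Lemma~\ref{lem:residual} and the reward theorem.
\item Appendix~\ref{app:realism}: Lemmas~\ref{lem:tail} and~\ref{lem:latent}, and the sharpness results.
\item Appendix~\ref{app:two}: the unmodified algorithm on two Gaussians.
\end{itemize}

\section{Deferred proofs from Section~\ref{sec:reward}}\label{app:reward}

\begin{theorem}\label{thm:reward}
For every compactly supported $p$ and all $A,y,x$, both \RG{} and \MRG{} satisfy
\[
\norm{A\xh-y}\le\frac{B\sigma^2}{\min\{1,T\}} .
\]
If $Pz$ and $Qz$ are independent under $p$, then $Q\xh=Qx$, and the same bound holds for $\norm{\xh-\Pi x}$. The exponent of $\sigma$ cannot be improved.
\end{theorem}

\subsection{The residual equation}

Differentiating under the integral gives $\partial_s\zb_s(x)=C_s(x)x-s\,\mathrm{Cov}_{\pi_{s,x}}(z,\norm z^2)$. Hence
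\[
\partial_s\mu_s(x)=M_sx-s\bigl(2\zb_s+(1-s^2)\mathrm{Cov}_{\pi_{s,x}}(z,\norm z^2)\bigr).
\]
By \eqref{eq:mu}, \eqref{eq:ode} and the chain rule,
\begin{equation}\label{eq:E}
E_s'=AM_sX_s+sb_s-\rho s\,AM_sJ_sA^\top E_s,
\end{equation}
where $b_s=A\bigl(M_s\zb_s-2\zb_s-(1-s^2)\mathrm{Cov}(z,\norm z^2)\bigr)$ has norm at most $B$. For either choice of $J_s$, the matrix $M_sJ_s$ is symmetric and $M_sJ_s\succeq\Id$. So, almost everywhere,
\begin{equation}\label{eq:Enorm}
\norm{E_s}'\le\norm{AM_sX_s}+B-\rho\alpha^2s\norm{E_s}.
\end{equation}
Note also that $\norm{X_{s_0}}\le\norm x+D$, and therefore $\norm{E_{s_0}}\le B$.

\begin{lemma}\label{lem:energy}
\RG{} satisfies $\norm{X_s}\le B/\sigma$ and $\norm{E_s}\le B$ on $[s_0,1]$, and $\int_{s_0}^1s\norm{E_s}^2\dd s\le B\sigma^2$.
\end{lemma}

\begin{proof}
Let $V_s=\norm{X_s}^2+\rho\norm{E_s}^2$. Equations \eqref{eq:ode} and \eqref{eq:E} contribute the terms $\mp2\rho\ip{E_s}{AM_sX_s}$ to $V_s'$, and these cancel. What remains is
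\[
V_s'=2\ip{X_s}{\zb_s}+2\rho s\ip{E_s}{b_s}-2\rho^2s\norm{M_sA^\top E_s}^2\le V_s+B-\alpha^2\rho^2s\norm{E_s}^2 .
\]
Here we used $\norm{M_sA^\top E_s}\ge\alpha\norm{E_s}$ and $2\rho\norm{E_s}\norm{b_s}\le\alpha^2\rho^2\norm{E_s}^2+\norm{b_s}^2/\alpha^2$. As $V_{s_0}\le B\rho$, Gr\"onwall's inequality gives $V_s\le B\rho$, and hence the first two bounds. Integrating the display gives the third.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Since $QX_s'=Q\zb_s$, we have $\norm{QX_s}\le B$. In the measured directions,
\[
PX_s'=-\rho sA^\top A\,PX_s+P\zb_s-\rho A^\top\bigl((1-s^2)A\zb_s-y\bigr),
\]
so $\norm{PX_s}'\le\rho B-\rho\alpha^2s\norm{PX_s}$. Using $s^2-u^2\ge s(s-u)$, we obtain
\[
\norm{PX_s}\le B+\rho B\int_0^se^{-\rho\alpha^2s(s-u)/2}\dd u\le B/s .
\]
Thus $\norm{X_s}\le B/s$, and $\norm{E_s}\le B$ by \eqref{eq:mu}. This proves the bound on $E_s$ for $s\le2s_0$. For $s\ge2s_0$, integrating \eqref{eq:Enorm} over $[s/2,s]$ gives
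\[
\norm{E_s}\le Be^{-\rho\alpha^2s^2/4}+\frac Bs\cdot\frac2{\rho\alpha^2s}\le\frac{B\sigma^2}{s^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reward}}

Let $\bar s=\max\{s_0,1/2\}$, so that $1-\bar s\ge\min\{1,T\}/2$. By Lemmas~\ref{lem:residual} and~\ref{lem:energy}, both algorithms have $\norm{X_s}\le B/\sigma$ and $\norm{E_s}\le B$ on $[\bar s,1]$. There $AX_s=(E_s+y-(1-s^2)A\zb_s)/s$ has norm at most $B$, and so
\[
\norm{AM_sX_s}\le\norm{AX_s}+(1-s^2)\norm{AC_sX_s}\le B\bigl(1+(1-s)/\sigma\bigr).
\]
Now \eqref{eq:Enorm} gives
\[
\norm{A\xh-y}=\norm{E_1}\le Be^{-\rho\alpha^2(1-\bar s)/2}+B\int_0^\infty(1+u/\sigma)e^{-\rho\alpha^2u/2}\dd u\le\frac{B\sigma^2}{\min\{1,T\}} .
\]

If $Pz$ and $Qz$ are independent under $p$, they are independent under every $\pi_{s,x}$. Then $QJ_sA^\top=0$, and $Q\zb_s(x)$ depends only on $Qx$. So $QX_s$ and $Q\xi_s$ solve the same initial value problem, and $Q\xh=Qx$. It follows that $\xh-\Pi x=A^+E_1$.

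For sharpness, take $d=1$, $p=\delta_0$, $A=y=1$ and $x=0$. Then $X_s'=\rho(1-sX_s)$ and $X_{s_0}=0$. For fixed $T$, expanding at $s=1$ gives
\[
\xh=\rho\int_{s_0}^1e^{-\rho(1-s^2)/2}\dd s=1+\sigma^2+O(\sigma^4).\tag*{\qedsymbol}
\]

\section{Deferred proofs from Section~\ref{sec:realism}}\label{app:realism}

\subsection{Proof of Lemma~\ref{lem:tail}}

Every mode $z_k\ne0$ has $\norm{z_k}\ge\Delta$, so $s\ip{Y_s}{z_k}-s^2\norm{z_k}^2/2\le-s^2\norm{z_k}^2/4$. Also $Z_s\ge e^{-L}$. Since $s\Delta\ge2$, the function $u\mapsto ue^{-s^2u^2/4}$ decreases on $[\Delta,\infty)$. Therefore $\norm{\zb_s(Y_s)}\le e^L\Delta e^{-s^2\Delta^2/4}$, and
\[
\int_I\norm{\zb_s(Y_s)}\dd s\le e^L\int_{s_1\Delta}^\infty e^{-u^2/4}\dd u\le\frac{2}{s_1\Delta}e^{L-s_1^2\Delta^2/4}\le\frac2{s_1\Delta}.\tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:latent}}

Move the origin to $z_j$, so that $\norm x=\delta$. Define
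\[
U_s(w)\triangleq\tfrac12\norm w^2-\ln Z_s(w)=-\ln\sum_i w_ie^{-\norm{w-sz_i}^2/2},
\]
where the scalars $w_i$ are the mixture weights. Along the inversion path,
\[
\frac{\mathrm d}{\mathrm ds}U_s(\xi_s)=\ip{\xi_s-s\zb_s}{\zb_s}-\ip{\xi_s}{\zb_s}+s\,\mathbb E_{\pi_{s,\xi_s}}\norm z^2=s\operatorname{tr}C_s\ge0 .
\]
Keeping a single term in the sum, we get for every $s$ and every mode $z_i$
\begin{equation}\label{eq:anytime}
\norm{\xi(x)}^2=2U_0(\xi_0)\le2U_s(\xi_s)\le\norm{\xi_s-sz_i}^2+2L .
\end{equation}
The choice $s=1$, $i=j$ proves the first claim. It also proves the second when $\delta^2<2L$, so assume that $\delta^2\ge2L$. We will apply \eqref{eq:anytime} to $z_k$ at a suitable intermediate time.

\paragraph{Step 1: the path stays bounded.} Suppose that $\norm{\xi_s}^2>\delta^2+2L$ at some $s>0$. Since $U_s(\xi_s)\le U_1(x)\le\delta^2/2+L$, we have $\ln Z_s(\xi_s)>0$. By \eqref{eq:gibbs}, $\norm{\xi_s}$ is increasing at $s$. It would thus keep increasing up to $s=1$, contradicting $\norm{\xi_1}=\delta$. Hence $\norm{\xi_s}\le2\delta$ for all $s$.

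\paragraph{Step 2: the path barely moves at large $s$.} Let $s_1=8\delta/\Delta\le1$. By Step 1, Lemma~\ref{lem:tail} applies on $[s_1,1]$ and gives $\norm{\xi_{s_1}-x}\le1/(4\delta)$. With $n=z_k/\norm{z_k}$, this and \eqref{eq:lean} yield
\[
\norm{\xi_{s_1}}^2\le\delta^2+1,\qquad\ip{\xi_{s_1}}n\ge a\delta-\frac1{4\delta}.
\]

\paragraph{Step 3: further movement costs norm.} Put $\tau=a\delta/N$ and $s_2=\tau/\norm{z_k}<s_1$. As $N\ge6$,
\[
\ell\triangleq\ln(s_1/s_2)\le\ln(8\kappa N/a)=N/3+\ln N\le N-1 .
\]
Let $\beta=\norm{\xi_{s_1}-\xi_{s_2}}$. By Cauchy--Schwarz, $\beta^2\le\ell\int_{s_2}^{s_1}s\norm{\zb_s}^2\dd s$. By \eqref{eq:gibbs} and $\ln Z_s\ge-L$, we have $(\norm{\xi_s}^2)'\ge s\norm{\zb_s}^2-2L/s$. Together these give
\[
\norm{\xi_{s_2}}^2\le\delta^2+1-\beta^2/\ell+2L\ell .
\]
Since $s_2z_k=\tau n$ and $\ip{\xi_{s_2}}n\ge a\delta-1/(4\delta)-\beta$,
\begin{align*}
\norm{\xi_{s_2}-s_2z_k}^2
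&\le\delta^2+1+2L\ell+\Bigl(2\tau\beta-\frac{\beta^2}\ell\Bigr)-2\tau a\delta+\frac\tau{2\delta}+\tau^2\\
&\le\delta^2+2+2L\ell+(1+\ell)\tau^2-2\tau a\delta\\
&\le(1-a^2/N)\delta^2+2+2L(N-1).
\end{align*}
Now apply \eqref{eq:anytime} with $s=s_2$ and $i=k$, and use $2+2NL\le3NL$. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}

Move the origin to $\zs$. Let $D_0=\max_k\norm{z_k}$ and $\ell=\norm{z^\circ}\le D_0$, both before dilation. The map $x\mapsto\xi(x)$ is a flow map and hence a bijection. Choose $x$ with $\xi(x)=\sqrt R\,z^\circ/\ell\in\ker A$. Since $\norm{\zb_s}\le RD_0$, the path $W_s=QX_s$ satisfies $\norm{W_s-\xi(x)}\le sRD_0$.

For small $\epsilon$ we have $s_0\le1/R$, and Lemma~\ref{lem:residual} gives $RD_0\norm{f_s}\le1$ on $[1/R,1]$. The identity \eqref{eq:split} does not use \eqref{eq:nsc}. Together with \eqref{eq:gibbs}, it gives on this interval
\[
(\norm{W_s}^2)'=2\ip{W_s}{\zb}\ge\frac2s\bigl(\ln Z_s(X_s)-1\bigr).
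\]
We always have $\ln Z_s\ge-L$. Moreover, since $z^\circ\in\mathcal K\cap\ker A$, some mode satisfies
$\ip{X_s}{z_k}\ge\ip{W_s}{z^\circ}\ge\ell\sqrt R-sRD_0^2$. For $s\le s_3\triangleq\ell/(3D_0^2\sqrt R)$, that mode alone gives
\[
\ln Z_s(X_s)\ge sR\bigl(\ell\sqrt R-\tfrac32sRD_0^2\bigr)-L\ge\tfrac12s\ell R^{3/2}-L .
\]
Integrating over $[1/R,1]$, we conclude that
\[
\norm{W_1}^2\ge(\sqrt R-D_0)^2+\ell R^{3/2}\Bigl(s_3-\frac1R\Bigr)-2(L+1)\ln R=\Bigl(1+\frac{\ell^2}{3D_0^2}-o(1)\Bigr)R.\tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor:box}}

Inversion fixes the last $d-k$ coordinates. On each of the others it acts by the backward flow map $\psi$ of $\xi'=R\tanh(Rs\xi)$. This field is odd, nondecreasing in $\xi$, and bounded by $R$. So $\psi$ is odd, increasing and $1$-Lipschitz, and $\psi(u)\ge u-R$.

The probability flow transports $\frac12\mathcal N(R,1)+\frac12\mathcal N(-R,1)$ to $\mathcal N(0,1)$, so $\psi$ matches their quantiles. With $\Phi$ the standard normal distribution function,
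\[
\psi_R\triangleq\psi(R)=\Phi^{-1}\bigl(\tfrac14+\tfrac12\Phi(2R)\bigr)\ \uparrow\ \Phi^{-1}(3/4)=0.674\ldots\qquad(R\to\infty).
\]
It follows that $0\le\psi(u)-\max\{u-R,0\}\le0.68$ for $u\ge0$. Hence $\norm{\xi(x)-h^+}\le0.68\sqrt k$ whenever $\norm h\le R$. As $L\le k$, we have $r\le\norm h+2\sqrt k$. The displayed bound is now Theorem~\ref{thm:main}(b) with $\Delta=2R$.

(i) We may take $A$ proportional to a unit vector $(v_1,v_2)$ with positive entries. Then $\gamma=v_1$ and $h=\norm h(-v_2,v_1)$. So $h^+=\norm h(0,v_1)$ and $\norm{Qh^+}=v_1^2\norm h$.

(ii) The cone generated by $\mathcal K-\zs$ is the negative orthant. Therefore $c\triangleq\sqrt{1-\gamma^2}$ is the maximum of $\norm{Qn}$ over unit vectors $n\ge0$, and $c>0$ because $Q\ne0$. For $h\in\ker A$,
\[
\norm{h^+}^2=\ip h{Qh^+}\le\norm h\norm{Qh^+},\qquad\norm{Qh^+}\le c\norm{h^+}.
\]
These give $\norm{h^+}\le c\norm h$ and then $\norm{Qh^+}\le c^2\norm h$. For equality, take a maximizing $n$ and $h=Qn$. Then $\norm h=c$ and $\norm{h^+}\ge\ip hn=c^2$, so the first inequality gives $\norm{Qh^+}\ge c^3=c^2\norm h$.

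(iii) Here $\norm{\xi(x)}\le0.68\sqrt d$, so $r\le1.68\sqrt d$. Apply Theorem~\ref{thm:main}(a). \qed

\section{Deferred proofs from Section~\ref{sec:unmodified}}\label{app:two}

In this section $c,C>0$ depend only on $R,v,x$ and may change from line to line. We write $X[i]$ for the $i$-th coordinate of $X=X_s$.

\subsection{A coordinate that guidance does not move}

Let $u=sX[1]$ and $\chi(u)=R^2\mathrm{sech}^2(Ru)$. Equation \eqref{eq:ode} reads
\[
X[1]'=R\tanh(Ru)-\rho v_1\bigl(1+(1-s^2)\chi(u)\bigr)E_s,\qquad X[2]'=-\rho v_2E_s,
\]
where
\begin{equation}\label{eq:E2}
E_s=s\ip vX+Rv_1\bigl((1-s^2)\tanh(Ru)-1\bigr).
\end{equation}
Define
\[
G(s,u)\triangleq\int_0^u\frac{\mathrm dw}{1+(1-s^2)\chi(w)},\qquad H_s\triangleq\frac{v_2}sG(s,u)-v_1X[2].
\]
Then $|H_s|\le\norm{X_s}$ and $H_1=\ip{\xh}\nu$. On differentiating, the two terms containing $\rho$ cancel, and we get
\[
H_s'=\Psi(s,u)\triangleq v_2\Bigl(\frac{\partial_sG}s+\frac{u\,\partial_uG-G}{s^2}+R\tanh(Ru)\,\partial_uG\Bigr).
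\]
The function $\partial_uG\in(0,1]$ is even and nondecreasing in $|u|$, strictly so for $s<1$. Furthermore,
\[
\frac{\partial_sG}s=\int_0^u\frac{2\chi(w)\dd w}{(1+(1-s^2)\chi(w))^2},\qquad u\,\partial_uG-G=\int_0^uw\,\partial_u^2G(s,w)\dd w,
\]
and $\chi$ and its derivative decay exponentially. These facts give three properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $\Psi(s,\cdot)$ is odd, strictly increasing and $(C/s^2)$-Lipschitz.
\item $|\Psi(s,u)|\le C\min\{1/s^2,\ 1+u^2/s^2\}$.
\item For each $u_0>0$, $s^2\Psi(s,u)$ has a positive lower bound over $u\ge u_0$ and $0<s\le1/2$.
\end{enumerate}
Eliminating $X[2]$ from \eqref{eq:E2} gives
\begin{equation}\label{eq:Gamma}
\Gamma_s(u)=Rv_1+\frac{v_2}{v_1}sH_s+E_s,\qquad
\Gamma_s(u)\triangleq v_1u+\frac{v_2^2}{v_1}G(s,u)+(1-s^2)Rv_1\tanh(Ru).
\end{equation}
The function $\Gamma_s$ is odd, with derivative in $[v_1,C]$. We can therefore solve for $u$ and write
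\begin{equation}\label{eq:F}
H_s'=F(s,H_s,E_s).
\end{equation}
Here $F$ does not depend on $\rho$ or $T$. In its last two arguments it is strictly increasing and $(C/s^2)$-Lipschitz.

\subsection{Proof of Theorem~\ref{thm:two}(a)}

By (P2), $|H_1|\le Ce^T$. By Lemma~\ref{lem:energy}, $|\ip v{\xh}|\le C$ and $\norm{\xh}\le C/\sigma$. This proves the upper bound. For the lower bound we show that $H_1\ge c/\epsilon$.

\paragraph{Step 1: $H$ is initially bounded below.} If $\ip vX\le0$, then $E_s<0$ by \eqref{eq:E2}, and so $\ip vX'\ge-R$. Hence $\ip vX\ge-C_0$ throughout, where $C_0=\norm x+2R$. Consequently,
\begin{equation}\label{eq:neg}
X[1]\le0\quad\Longrightarrow\quad H_s\le-v_1X[2]\le\frac{v_1}{v_2}\bigl(C_0-v_1|X[1]|\bigr).
\end{equation}
Let $H^-=\max\{-H_s,0\}$. By (P1), $H$ decreases only when $X[1]<0$, and then $|X[1]|\le C(1+H^-)$ by \eqref{eq:neg}. So (P2) gives $H_s'\ge-C(1+H^-)^2$ everywhere. Thus $1/(1+H^-)$ starts above a positive constant and decreases at rate at most $C$. There is therefore a constant $\bar s\in(0,1/2]$, independent of $\sigma$ and $T$, such that $H_s\ge-C$ and $H_s'\ge-C$ on $[s_0,\bar s]$.

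\paragraph{Step 2: $H$ becomes large at time $s\asymp\epsilon$.} Let $I=[K\epsilon,2K\epsilon]$ for a constant $K\ge1$. By Lemma~\ref{lem:energy}, the set of $s\in I\cap[s_0,1]$ with $|E_s|>Rv_1/4$ has measure at most $C\sigma^2/(K\epsilon)$. Fix $K$ large enough that this is at most $K\epsilon/2$.

For small $\epsilon$ we have $I\subseteq[s_0,\bar s]$, and $(v_2/v_1)sH_s\ge-Rv_1/4$ on $I$. On at least half of $I$, \eqref{eq:Gamma} then gives $\Gamma_s(u)\ge Rv_1/2$. There $u\ge c$, so $H_s'\ge c/s^2$ by (P3). With Step 1, this yields $H_{2K\epsilon}\ge c/\epsilon-C$.

\paragraph{Step 3: $H$ stays large.} Whenever $H_s>v_1C_0/v_2$, \eqref{eq:neg} forces $X[1]>0$, and so $H_s'>0$. For small $\epsilon$ we conclude that $\ip{\xh}\nu=H_1\ge H_{2K\epsilon}\ge c/\epsilon$. The lower bound follows after decreasing $c$. \qed

\subsection{Proof of Theorem~\ref{thm:two}(b)}

Let $H^*_s$ and $E^*_s$ be the values of $H$ and of the residual along the inversion path $\xi_s$. That path solves \eqref{eq:ode} with $\rho=0$, so it also satisfies \eqref{eq:F}.

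We claim that $E_s^*<0$ on $(0,1)$. Put $g_s=1-\tanh(Rs\xi_s[1])>0$. As $x$ is consistent,
\[
\ip v{\xi_s}=Rv_1-Rv_1\int_s^1(1-g_w)\dd w=Rv_1\Bigl(s+\int_s^1g_w\dd w\Bigr).
\]
The coordinate $\xi_s[1]$ never changes sign. If it is nonnegative, then it is nondecreasing and $g$ is nonincreasing. If it is negative, then $1<g<2$. In both cases $g_w\le2g_s$ for $w\ge s$. By \eqref{eq:E2},
\[
\frac{E_s^*}{Rv_1}=s\int_s^1g_w\dd w-(1-s^2)g_s\le-(1-s)^2g_s<0,
\]
which proves the claim.

Fix $T$, and let $H^T$ solve $(H^T_s)'=F(s,H^T_s,0)$ with $H^T_{s_0}=H^*_{s_0}$. By Lemma~\ref{lem:energy}, $\int_{s_0}^1|E_s|\dd s\to0$ as $\sigma\to0$. Gr\"onwall's inequality applied to \eqref{eq:F} gives $H_1\to H_1^T$. Also $\ip v{\xh}\to y$ by Theorem~\ref{thm:reward}. Hence
\[
\xh\to x+\lambda(T)\nu,\qquad\lambda(T)\triangleq H_1^T-H_1^* .
\]

The difference $H^T-H^*$ starts at zero. Since $E^*<0$ and $F$ is strictly increasing, this difference has positive derivative whenever it is nonnegative and $s<1$. So $H^T>H^*$ on $(s_0,1]$, and $\lambda(T)>0$.

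If $T'>T$, the same fact gives $H^{T'}_{s_0}>H^*_{s_0}=H^T_{s_0}$. Solutions of a scalar Lipschitz ODE cannot meet, so $\lambda(T')>\lambda(T)$. Continuity of $\lambda$ follows from continuous dependence on the initial condition. Finally, $\lambda(T)\to0$ as $T\to0$ by (P2), and $\lambda(T)\to\infty$ as $T\to\infty$ by the bound $H_1\ge c/\epsilon$ from part (a).

The limit is at distance $|\lambda(T)-\delta|$ from $\zs$, which gives the remaining assertions. \qed

\end{document}
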